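# Coarse Gradient Descent Can Cycle Forever on Non-orthogonal Class Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks with quantized activations are trained by the coarse gradient method, which replaces the vanishing derivative of the activation by a straight-through estimator (STE). Long, Yin and Xin proved that bounded runs of this method reach perfect classification when the classes lie on orthogonal subspaces. They described orthogonality as a technical assumption and observed convergence at acute angles. We show that the assumption cannot be weakened to any acute angle. For every pair of linearly independent, non-orthogonal subspaces of dimension at least 30, we construct data that satisfy all their other assumptions, together with an open set of initializations from which training fails. The iterates stay bounded, the coarse gradient of every neuron stays away from zero, and a fraction $1-\varepsilon$ of the data is misclassified at every step, although zero loss is attainable. The result covers every bit-width $b\ge2$, arbitrarily wide networks, all learning rates below any prescribed bound, and the ReLU, clipped ReLU, log-tailed ReLU and reverse exponential STEs.

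## 1. Introduction

Low-bit activations reduce the memory and energy that a neural network needs for inference. They also make the sample loss piecewise constant, so its gradient carries no information. The usual remedy is the straight-through estimator [2], which uses the derivative of a surrogate function in the backward pass. The resulting direction is called the coarse gradient. It need not be the gradient of any function, so convergence has to come from some other structure.

Long, Yin and Xin [9] found such a structure in non-linear classification. Suppose the classes lie on mutually orthogonal subspaces. Then the component of each neuron in the subspace of its own class can only grow. If the weights are bounded, this growth must die out, which forces perfect classification.

Learned features are rarely exactly orthogonal. Remark 1 of [9] describes orthogonality as a technical requirement of the proof. Section 8 of that paper reports convergence at acute angles and argues that linear independence is the realistic model. There is also a theoretical reason for optimism. For independent subspaces, the coarse gradients of different classes cannot cancel, so the total coarse gradient vanishes only where each of them does. It is therefore natural to ask whether the theorem extends to independent subspaces, or at least to nearly orthogonal ones. We prove that it does not.

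### 1.1. Related Works

For regression with Gaussian inputs, Yin et al. [12] proved that the ReLU and clipped ReLU STEs give descent directions, while the identity STE is unstable near certain minima. The classification theorem of [9] has a counterpart for unquantized ReLU networks [10], which also assumes orthogonality and tests acute angles numerically. Later positive results treat finite samples in a planted Gaussian model [8], the identity STE on linearly separable data [13], and wide deep networks started at random [3].

Several kinds of non-convergence are known. Quantized weights can oscillate between grid points [1, 11], and rounded outputs do not settle when the targets lie off the grid [3]. In our setting the weights are real and an exact fit exists.

Two works are closest to ours. Gygax and Zenke [7] showed, by integrating around a chosen closed path, that surrogate gradients are not conservative. This does not say that training follows a closed path. Eamaz [4] gave three training points on which a wide three-layer network with binary weights and activations, trained with the identity STE, has growing loss. That result holds with high probability over the initialization, on a time interval that lengthens with the width. Ours holds on an open set of initializations, for all time and with bounded weights, and it concerns the STEs for which [9] proves convergence. We know of no earlier result showing that the orthogonality hypothesis is needed.

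Two standard ideas enter the proof. We isolate single neurons by placing them on a moment curve, as in the theory of neighborly polytopes [6]. We also separate fast normal motion from slow tangential motion, as in geometric singular perturbation theory [5]. No theorem from either area is used.

### 1.2. Main Contributions

- We prove that, for two independent subspaces of dimension at least 30, the convergence guarantee of [9] holds *if and only if* they are orthogonal. One principal angle different from $\pi/2$, by any amount, destroys it.
- The failure is stable. It occurs on an open set of initializations and persists as the learning rate tends to zero. The required dimension does not grow with the width or the bit-width.
- We give a method for prescribing coarse gradient dynamics through the data. Along a suitable closed curve of weights, every velocity that satisfies a pointwise sign condition can be approximated by a coarse gradient (Proposition 2).

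### 1.3. Notations

| Symbols | Definitions |
|---|---|
| $[k]$, $\mathbf 1$ | $\{1,\dots,k\}$ and the all-ones vector in $\mathbb R^k$ |
| $\langle\cdot,\cdot\rangle$, $\lvert\cdot\rvert$ | Euclidean (for matrices, Frobenius) inner product and norm |
| $\mathbb S$ | the circle $\mathbb R/2\pi\mathbb Z$ |
| $\overline f$ | the mean of $f$ over $\mathbb S$ |
| $\mathcal V^k$ | $d\times k$ matrices with all columns in $\mathcal V$ |
| $\operatorname{sym}X$ | $(X+X^\top)/2$ |
| $q$ | the top quantization level $2^b-1$ |

## 2. Problem Setup

We use the model of [9] with two classes and without orthogonality.

### 2.1. Data Assumptions

The data distribution $\mathcal D$ is the even mixture of two classes. The inputs of class $i$ have a law $\mathcal D_i$ on $\mathbb R^d$ with the following properties.

1. **(Separability)** $\mathcal D_i$ is supported on a subspace $\mathcal V_i$, and $\mathcal V_1\cap\mathcal V_2=\{0\}$.
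2. **(Boundedness of data)** There are constants $0<m<M$ with $m<|x|<M$ almost surely.
3. **(Boundedness of p.d.f.)** $\mathcal D_i$ has a density on $\mathcal V_i$ that is positive and bounded on $\{m<|x|<M\}$.

Weight components orthogonal to $\mathcal V_1+\mathcal V_2$ never change and never affect the output. We therefore assume $\mathbb R^d=\mathcal V_1\oplus\mathcal V_2$.

### 2.2. Network Architecture

There are $k=2K$ hidden neurons with weights $W=[w_1,\dots,w_k]$. Write $w_j=w_{j,1}+w_{j,2}$ with $w_{j,i}\in\mathcal V_i$. Let $J_1=[K]$ and $J_2=[k]\setminus J_1$. The outputs are
$$o_i=v\sum_{j\in J_i}\sigma(h_j),\qquad h=W^\top x,\qquad \sigma(z)=\min\{q,\max\{0,\lceil z\rceil\}\}.$$
The prediction $\hat y$ is the index of the larger output. The loss is $l=(l_1+l_2)/2$, where
$$l_i(W)=\mathbb E_{x\sim\mathcal D_i}\max\{0,\,1-(o_i-o_{3-i})\}.$$

**Assumption 1.** $b\ge2$, $\ \frac1{q-1}\le v<1$, and $K\ge2\lceil1/v\rceil$.

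The network in the synthetic experiment of [9], with $b=4$, $v=1/2$ and $K=12$, qualifies. Put $T=\lceil1/v\rceil-1$. Then
$$1\le T\le q-2,\qquad K\ge2T+2\ge4.$$

For class $i$, we call the neurons in $J_i$ *own* and the others *rival*. Set $\chi_{i,j}=1$ for own neurons and $\chi_{i,j}=-1$ for rivals. Neuron $j$ is *active* if $h_j>0$. The *margin* is the integer $\sum_j\chi_{i,j}\sigma(h_j)$. A sample has positive loss exactly when its margin is at most $T$.

**Remark 1.** Zero loss is always attainable. Choose $0\ne y_i\perp\mathcal V_{3-i}$. Give $T+1$ neurons of $J_i$ the weight $y_i$, and give the rest of $J_i$ the weight $-y_i$. Almost every sample then has margin at least $T+1$.

### 2.3. Coarse Gradient Methods

The backward pass replaces $\sigma'$ by the derivative of a surrogate $g$.

**Assumption 2.** The function $g'$ is bounded, vanishes on $(-\infty,0]$, and is continuous on $(q,\infty)$. On $(0,q)$ it agrees with a positive continuous function on $[0,q]$.

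This covers the three surrogates used in [9], namely ReLU, log-tailed ReLU and the reverse exponential. It also covers the ReLU clipped at $q$.

Define
$$e_{i,j}(h)=\begin{cases}g'(h_j)&\text{if }\sum_l\chi_{i,l}\sigma(h_l)\le T,\\0&\text{otherwise.}\end{cases}$$
For a finite, compactly supported measure $\mu$ on $\mathcal V_i$, let $F_i(\mu;W)\in\mathcal V_i^k$ be the matrix whose $j$-th column is
$$\chi_{i,j}\int e_{i,j}(W^\top x)\,x\,d\mu(x).$$
The coarse gradient of [9] is $\tilde\nabla l_i(W)=-vF_i(\mathcal D_i;W)$. The method is
$$W^{t+1}=W^t-\eta_t\tilde\nabla l(W^t)=W^t+\frac{\eta_tv}{2}\sum_{i=1}^2F_i(\mathcal D_i;W^t).\tag{2.1}$$

## 3. Main Result and Outline of Proof

In this setting, Theorem 3.1 of [9] reads as follows. Suppose that $\mathcal V_1\perp\mathcal V_2$, that $g'$ lies between two positive constants on $(0,\infty)$, and that the learning rate is constant. Then

> **(P)** For all data satisfying (1)–(3), every bounded run with all $w^0_{j,i}\ne0$ has $\tilde\nabla_{w_j}l_i(W^t)\to0$ for $i=1,2$ and $j\in J_i$.

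Moreover, every accumulation point whose nonzero components $w_{j,i}$ have distinct directions classifies perfectly. Both conclusions fail without orthogonality.

**Theorem 3.1.** *Let $\mathcal V_1,\mathcal V_2$ be linearly independent subspaces of dimension at least $30$ that are not orthogonal. Let Assumptions 1 and 2 hold, and let $0<\varepsilon<1$ and $\eta_0>0$. Then there are data satisfying (1)–(3), a constant $c_0>0$, and a compact set $\mathcal N\subset\mathbb R^{d\times k}$ with nonempty interior, such that every $W\in\mathcal N$ has the following properties.*

1. *$W-\eta\tilde\nabla l(W)\in\mathcal N$ for all $0<\eta\le\eta_0$.*
2. *$|\tilde\nabla_{w_j}l_i(W)|\ge c_0$ for $i=1,2$ and all $j\in[k]$.*
3. *$\mathbb P_{\mathcal D}\big(\hat y(W,x)\ne y\big)\ge1-\varepsilon$.*
4. *For each $i$, the components $w_{1,i},\dots,w_{k,i}$ are pairwise linearly independent. So are the orthogonal projections of $w_1,\dots,w_k$ onto $\mathcal V_i$.*

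*In particular, every run of (2.1) with $W^0\in\mathcal N$ and $0<\eta_t\le\eta_0$ is bounded, and properties 2–4 hold at all its iterates and accumulation points.*

Property 4 shows that the nondegeneracy hypotheses of [9] hold under either reading of "component". Since $\mathcal N$ has interior, a Gaussian initialization of any variance fails with positive probability.

**Corollary 3.2.** *Let Assumptions 1 and 2 hold with $\inf_{z>0}g'(z)>0$, and fix a constant learning rate. For linearly independent subspaces of dimension at least $30$, statement (P) holds if and only if $\mathcal V_1\perp\mathcal V_2$.*

The proof chooses the trajectory first and the data afterwards.

**Step 1: Find a closed loop of weights.** The coarse gradient of a class lengthens its own neurons and shortens the rivals. In Section 4 we use one non-orthogonal pair of directions to balance these effects along a closed loop.

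**Step 2: Realize its velocity by data.** In Section 5 we construct inputs that push one chosen neuron at one chosen moment of the loop. Mixtures of these inputs approximate the required velocity.

**Step 3: Trap the iterates.** In Section 6 we add inputs that pull the weights back towards the loop. Each class sees only its own subspace, so these inputs cannot keep the two classes in phase. We do that by varying the speed along the loop. Section 7 assembles the pieces and smooths the data.

## 4. Space Decomposition and a Closed Loop

Let $\mathcal P\subset\mathbb R^k$ consist of the vectors $y$ for which $j\mapsto y_j$ is a polynomial of degree at most two on each of $J_1$ and $J_2$. Let $\mathcal T$ be the space of $\mathcal P$-valued trigonometric polynomials of degree at most two. For every width,
$$\dim\mathcal P=6,\qquad\dim\mathcal T=30.$$
Define the open convex cones
$$\mathcal C_j=\{p\in\mathcal P:\ p_j>0,\ \ p_l<-p_j\text{ for all }l\ne j\}.$$

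A *loop* is a map $U:\mathbb S\to\mathbb R^{d\times k}$ such that $U(\cdot)^\top x\in\mathcal T$ for every $x\in\mathbb R^d$. Loops form a finite-dimensional vector space. We write $U=A_1+A_2$ with $A_i(\theta)\in\mathcal V_i^k$, and denote the columns of $A_i$ by $a_{j,i}$.

We need a second decomposition. Let $\Pi_1$ be the projection onto $\mathcal V_2^\perp$ along $\mathcal V_1^\perp$, and let $\Pi_2=I-\Pi_1$. Then
$$\langle\Pi_iw,x\rangle=\langle w,x\rangle\quad(x\in\mathcal V_i),\qquad\langle\Pi_iw,x\rangle=0\quad(x\in\mathcal V_{3-i}).\tag{4.1}$$
Set
$$\Gamma(\theta_1,\theta_2)=\Pi_1U(\theta_1)+\Pi_2U(\theta_2).$$
On inputs of class $i$, the weights $\Gamma(\theta_1,\theta_2)$ act exactly like $U(\theta_i)$. Let $H$ be the $2\times2$ Gram matrix of $\partial_1\Gamma$ and $\partial_2\Gamma$, and put
$$\kappa(\theta)=\frac{(H_{11}+H_{12})(H_{22}+H_{12})}{\det H}\bigg|_{(\theta,\theta)}.$$

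**Lemma 4.1.** *Let $Z(\theta)=Z_0+Z_1\cos2\theta+Z_2\sin2\theta$ be a $k\times k$ matrix function with rows and columns in $\mathcal P$ and with $Z_0^\top=-Z_0$. For every $12$-dimensional subspace $E\subset\mathbb R^d$, there is a loop $Y$ with columns in $E$ and $Y'^\top Y=Z$.*

*Proof.* Identify $\mathcal P$ with $\mathbb R^6$ and $E$ with $\mathbb R^{12}$ by orthonormal bases. For large $\Lambda$, the relations
$$Y_1^\top Y_1=Y_2^\top Y_2=\Lambda I,\qquad Y_2^\top Y_1=Z_0/2$$
prescribe a positive definite Gram matrix. They are therefore satisfied by an invertible $12\times12$ matrix $[Y_1\ Y_2]$. Solve $Y_2^\top Y_0=Z_1/2$ and $Y_1^\top Y_0=-Z_2/2$ for $Y_0$. Then $Y=Y_0+Y_1\cos2\theta+Y_2\sin2\theta$ gives
$$Y'^\top Y=Z_1\cos2\theta+Z_2\sin2\theta+Z_0\cos^22\theta-Z_0^\top\sin^22\theta=Z.\qquad\square$$

**Proposition 1.** *Under the hypotheses of Theorem 3.1, there is a loop with the following properties.*

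- **(L1)** *$\chi_{i,j}\,U(\theta)^\top a_{j,i}'(\theta)\in\mathcal C_j$ for all $i,j,\theta$.*
- **(L2)** *For $i=1,2$, the maps $x\mapsto U(\cdot)^\top x$ and $x\mapsto A_i(\cdot)^\top x$ send $\mathcal V_i$ onto $\mathcal T$.*
- **(L3)** *$\Gamma$ is a smooth embedding of $\mathbb S\times\mathbb S$, and $\kappa$ is not constant.*

*Proof.* We first arrange (L1). Choose unit vectors $n_i\in\mathcal V_i$ with $c=\langle n_1,n_2\rangle\ne0$. By counting dimensions, choose $12$-dimensional subspaces $E_i\subset\mathcal V_i$ such that $E_1$, $E_2$ and $\operatorname{span}(n_1,n_2)$ are mutually orthogonal. Write $\chi_j=\chi_{1,j}$, and define $\alpha,\beta\in\mathcal T$ by
$$\alpha_j=\chi_j\big[(1-6j^2)\sin\theta-6j\cos\theta\big],\qquad\beta_j=\frac2c(\cos\theta+j\sin\theta).$$
Then $c\,\overline{\alpha_j'\beta_l}=\chi_j(1-6j^2+6jl)$. Put
$$X=\operatorname{sym}\big(c\,\overline{\alpha'\beta^\top}\big)+\Lambda(\mathbf 1\chi^\top-\chi\mathbf 1^\top).$$
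If $\chi_j=\chi_l$, then $\chi_jX_{jl}=1-3(j-l)^2$. If $\chi_j\ne\chi_l$, then $\chi_jX_{jl}\le-2$ once $\Lambda$ is large. Hence $\chi_j$ times the $j$-th row of $X$ lies in $\mathcal C_j$.

Consider the two matrix functions
$$X-\alpha'(\alpha+c\beta)^\top\qquad\text{and}\qquad-X-\beta'(\beta+c\alpha)^\top.$$
They contain only the frequencies $0$ and $2$. Integration by parts shows that $\overline{\alpha'\alpha^\top}$ and $\overline{\beta'\beta^\top}$ are antisymmetric, and that $\overline{\beta'\alpha^\top}=-\big(\overline{\alpha'\beta^\top}\big)^\top$. So both functions have antisymmetric mean. Lemma 4.1 represents them by loops $Y^{(1)}$ and $Y^{(2)}$ with columns in $E_1$ and $E_2$, respectively. Set
$$A_1=n_1\alpha^\top+Y^{(1)},\qquad A_2=n_2\beta^\top+Y^{(2)}.$$
Then $A_1'^\top U=X$ and $A_2'^\top U=-X$. Since $\chi_{2,j}=-\chi_j$, this proves (L1).

Condition (L1) is open in the space of loops. It remains to show that (L2) and (L3) hold outside the zero sets of finitely many nonzero polynomials.

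Each condition in (L2) follows from the nonvanishing of a suitable minor. That minor is a nonzero polynomial, because $\dim\mathcal V_i\ge\dim\mathcal T$ and every linear map $\mathcal V_i\to\mathcal T$ arises from a loop with columns in $\mathcal V_i$. By (L2) and (4.1), $\cos\theta_i$ and $\sin\theta_i$ are linear functions of $\Gamma(\theta_1,\theta_2)$. Thus $\Gamma$ is an embedding.

After clearing denominators, $\kappa(0)\ne\kappa(\pi/2)$ is also a polynomial condition. To see that it can hold, note that the ranges of $\Pi_1$ and $\Pi_2$ are complementary and are not orthogonal. Choose unit vectors $y_1,y_2$ in these ranges with $c'=\langle y_1,y_2\rangle\in(0,1)$. The loop
$$\big[(y_1+y_2)\sin\theta-(y_1-y_2)\cos\theta\big]\mathbf 1^\top$$
has $\kappa(0)=\frac{1+c'}{1-c'}$ and $\kappa(\pi/2)=\frac{1-c'}{1+c'}$. $\square$

We fix such a loop for the rest of the paper.

## 5. Realizing Velocities by Data

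Fix a class $i$ and write $e_j=e_{i,j}$. For $x\in\mathcal V_i$, let
$$h^x(\theta)=U(\theta)^\top x$$
be its pre-activations along the loop. By (L2), $h^x$ can be any element of $\mathcal T$. Fix a linear map $\iota:\mathcal P\to\mathcal V_i$ with $h^{\iota y}\equiv y$.

Choose a complement in $\mathcal V_i$ of the kernel of $x\mapsto h^x$, and identify it with $\mathcal T$. Let $R_s$ act by translation on this complement and as the identity on the kernel. This is a linear action of $\mathbb S$ on $\mathcal V_i$ with
$$h^{R_sx}(\theta)=h^x(\theta-s).$$

Call $x$ *regular* if no entry of $h^x$ is identically equal to a nonnegative integer. An *orbit measure* is a finite sum of measures
$$\mu_{x,\lambda}=\int_{\mathbb S}\lambda(s)\,\delta_{R_sx}\,ds,$$
where $x$ is regular and $\lambda\ge0$ is continuous. The $j$-th column of $F_i(\mu_{x,\lambda};U(\theta))$ is
$$\chi_{i,j}\int_{\mathbb S}\lambda(\theta-s)\,e_j(h^x(s))\,R_{\theta-s}x\,ds.\tag{5.1}$$

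Call $W$ *regular for* an orbit measure $\mu$ if, for each of its points $x$ and each $j$, the function $s\mapsto\langle w_j,R_sx\rangle$ is not identically a nonnegative integer. This condition is open in $W$, and it holds on the image of $\Gamma$.

**Lemma 5.1.** *Let $\mu^z$ be the translate of an orbit measure $\mu$ by $z\in\mathcal V_i$. If $W_0$ is regular for $\mu$, then $(W,z)\mapsto F_i(\mu^z;W)$ is continuous at $(W_0,0)$.*

*Proof.* Each $e_j$ is bounded, and it is continuous at every $h$ that has no nonnegative integer entry. The entries of $W_0^\top R_sx$ are trigonometric polynomials in $s$. By regularity, they avoid the nonnegative integers for all but finitely many $s$. Dominated convergence gives the claim. $\square$

Let $\mathcal K\subset C(\mathbb S;\mathcal V_i^k)$ be the uniform closure of the functions $\theta\mapsto F_i(\mu;U(\theta))$, where $\mu$ ranges over orbit measures. It is a closed convex cone.

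The next lemma rests on an asymmetry caused by quantization. An own neuron that switches on alone is pushed until its pre-activation exceeds $T$. If all own neurons switch on together, the margin jumps above $T$ at once and none of them is pushed.

**Lemma 5.2.** *Every $B\in C(\mathbb S;\mathcal V_i^k)$ with $U(\theta)^\top B(\theta)\equiv0$ belongs to $\mathcal K$.*

*Proof.* Fix $j$. Consider the points $x_0\in\mathcal V_i$ with $h^{x_0}(\theta)=\varphi(\theta)\nu$, where $\varphi$ and $\nu$ are as follows.

- $\varphi$ is a trigonometric polynomial of degree at most two with exactly two zeros, $0$ and $\theta_*$. Both are simple, and $\cos\theta_*<0$.
- $\nu\in\mathcal P$ satisfies $\nu_l\ge2k^2$ for own $l$. For some rival $r\ne j$, it satisfies $\nu_l=(l-r)^2$ for rival $l$.

These $\varphi$ form an open subset of $\{\varphi:\varphi(0)=0\}$ that contains $\sin\theta$ and is symmetric under negation. These $\nu$ span $\mathcal P$, since there are at least three choices of $r$. Hence the points $x_0$ form a symmetric set that spans $\{x:h^x(0)=0\}$.

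For each such $x_0$ we will find $\beta\in\mathcal T$ such that, for all large $N$, the function $h=N\varphi\nu+\beta$ has the following property.

> $(*)$ $e_l(h(\cdot))=0$ for all $l\ne j$. The function $e_j(h(\cdot))$ is nonnegative, has positive integral $I_N$, and is supported within $O(1/N)$ of $0$.

In both cases below, neuron $r$ always has negative pre-activation. Thus the margin is at least $q>T$ whenever all own neurons are at level $q$.

*Case 1: $j$ is own.* Put $C_1=T\max_l\nu_l$ and $C_2=2C_1k^2+q$. Let
$$\beta_l=-C_1\big(1-\cos(\theta-\theta_*)\big)(l-j)^2\quad(l\text{ own}),\qquad\beta_l=-C_2\quad(l\text{ rival}).$$
Where $\varphi\le0$, no neuron is active. If some rival is active, then $N\varphi\nu_l>C_2$ for every own $l$, so all own neurons are at level $q$. If no rival is active and $h_j>T$, the margin again exceeds $T$.

This leaves the set $0<h_j=N\varphi\nu_j\le T$, on which no rival is active. It consists of two intervals of length $O(1/N)$, adjacent to $0$ and to $\theta_*$.

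On the first interval, $1-\cos(\theta-\theta_*)>1$ and $N\varphi\nu_l\le C_1$. So $j$ is the only active neuron, the margin is at most $T$, and $e_j>0$.

On the second interval, for own $l$, the term $N\varphi\nu_l$ is at least a constant times $N|\theta-\theta_*|$, while $\beta_l=O(|\theta-\theta_*|^2)$. So all own neurons are active and the margin is at least $K>T$. This proves $(*)$.

*Case 2: $j$ is rival.* Let
$$\beta_l=0\quad(l\text{ own}),\qquad\beta_l=\tfrac12\cos\theta-(q+1)(l-j)^2\quad(l\text{ rival}).$$
Suppose $\varphi>0$. If a rival other than $j$ is active, all own neurons are at level $q$. Otherwise, every own $l$ is active and satisfies
$$\sigma(h_j)\le\sigma\big(N\varphi\nu_j+\tfrac12\big)\le\sigma(2N\varphi\nu_j)\le\sigma(h_l).$$
For the middle inequality, note that both sides equal $1$ when $0<N\varphi\nu_j\le\frac12$. The margin is therefore at least $K-1>T$.

Where $\varphi\le0$, only $j$ can be active, and the margin is at most $0$. Activity of $j$ means $N|\varphi|\nu_j<\frac12\cos\theta$. Since $\cos\theta_*<0$, this happens exactly on an interval of positive length $O(1/N)$ adjacent to $0$. This proves $(*)$.

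Now choose $x_1$ with $h^{x_1}=\beta$. The point $Nx_0+x_1$ is regular for large $N$. Apply (5.1) to it with the weight $\lambda/(NI_N)$, and let $N\to\infty$. By $(*)$, all columns but the $j$-th vanish, and the $j$-th converges uniformly to $\chi_{i,j}\lambda(\theta)R_\theta x_0$. This limit therefore lies in $\mathcal K$. Since $-x_0$ is also available, $\lambda$ may be any continuous real function.

Finally, the columns $b_j$ of $B$ satisfy $R_{-\theta}b_j(\theta)\in\{x:h^x(0)=0\}$. Expand each of them in a basis of points $x_0$, and sum over $j$. $\square$

**Proposition 2.** *Let $B\in C(\mathbb S;\mathcal V_i^k)$ have columns $b_j$ with $\chi_{i,j}U(\theta)^\top b_j(\theta)\in\mathcal C_j$ for all $j$ and $\theta$. Then $B\in\mathcal K$.*

*Proof.* Let $p\in\mathcal C_j$, scaled so that $p_j=2/3$, and put $y=p+\frac13\mathbf 1$. Then $y_j=1$ and all other entries of $y$ are negative. For $0<\tau<1$, choose $x$ with
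$$h^x(s)=\tau y-(1-\cos s)\mathbf 1.$$
Only neuron $j$ is ever active, namely on the interval $1-\cos s<\tau$. The margin never exceeds $1\le T$. Multiplying (5.1) by $\chi_{i,j}U(\theta)^\top$ gives
$$\int\lambda(\theta-s)\,g'(h^x_j(s))\,h^x(s)\,ds.$$
As $\tau\to0$, the mean of $(1-\cos s)/\tau$ over the active interval tends to $1/3$, and $g'(h_j^x)$ tends to $g'(0+)>0$ there. After division by $\tau\int g'(h_j^x)\,ds$, the displayed integral therefore converges uniformly to $\lambda(\theta)(y-\frac13\mathbf 1)=\lambda(\theta)p$.

By a partition of unity, every continuous $\mathcal C_j$-valued function is a uniform limit of finite sums of such terms $\lambda(\theta)p$. So there are orbit measures $\mu$ for which
$$\Delta(\theta)=U(\theta)^\top\big(F_i(\mu;U(\theta))-B(\theta)\big)$$
is uniformly as small as we wish. The columns of $\Delta$ lie in $\mathcal P$, so $\iota$ can be applied to them. The function $B+\iota\Delta-F_i(\mu;U(\cdot))$ is annihilated by $U^\top$, and hence lies in $\mathcal K$ by Lemma 5.2. Thus $B+\iota\Delta\in\mathcal K$. Since $\mathcal K$ is closed, $B\in\mathcal K$. $\square$

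## 6. Learning Dynamics near the Loop

Proposition 2 gives no control over how the coarse gradient varies away from the loop. We therefore add a restoring force that keeps a fixed size on a tube whose radius $\tau$ tends to zero.

**Proposition 3.** *For each class $i$ there are $r_0>0$, orbit measures $\rho_{i,\tau}$ for small $\tau>0$, and a smooth map $S_i(\theta,\Xi)\in\mathcal V_i^k$, defined for $\theta\in\mathbb S$ and $\Xi\in\mathbb R^{d\times k}$ with $|\Xi|\le r_0$, with the following properties.*

- **(S1)** *$F_i(\rho_{i,\tau};U(\theta)+\tau\Xi)\to S_i(\theta,\Xi)$ uniformly as $\tau\to0$. For small $\tau$, all the weights $U(\theta)+\tau\Xi$ are regular for $\rho_{i,\tau}$.*
- **(S2)** *$\langle S_i(\theta,\Xi),U'(\theta)\rangle=0$.*
- **(S3)** *The quadratic form $Q_{i,\theta}(\Xi)=-\langle\Xi,\partial_\Xi S_i(\theta,0)\,\Xi\rangle$ is nonnegative. It vanishes only if, for some real $\alpha$, the columns of $\Xi-\alpha U'(\theta)$ are orthogonal to $\mathcal V_i$.*

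*Proof.* We use points $x+\tau\iota y$ with constant weights $\lambda$. Write $h=h^x$ and $\zeta=\Xi^\top R_\theta x$. At the weights $U(\theta)+\tau\Xi$, the input $R_{\theta-s}(x+\tau\iota y)$ has pre-activations
$$\hat h(s)=h(s)+\tau(y+\zeta)+O(\tau|s|+\tau^2),\qquad|s|\le\pi,\tag{6.1}$$
uniformly in $\theta$ and $|\Xi|\le r_0$.

There are three types of points. In each, $j$ is own, $l$ is rival, and all entries of $h$ not mentioned are negative everywhere. Such points exist, because a prescribed $h_j$ extends over the own neurons as $h_j-C(\cdot-j)^2$ with $C$ large, and likewise for $h_l$. Only finitely many points will be used, so we can take $r_0$ small enough that all interval lengths below are positive.

*Type A.* The entry $h_j$ has a unique global minimum, at $0$, with $h_j(0)=T$ and $h_j''(0)>0$. Take $y=-\mathbf 1$.

The margin is at most $T$ exactly where $\hat h_j\le T$. By (6.1), this set shrinks to $0$ and has length
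$$2\sqrt{2\tau(1-\zeta_j)/h_j''(0)}\,\big(1+o(1)\big).$$
With $\lambda$ a suitable multiple of $\tau^{-1/2}$, the field converges to a limit whose only nonzero column is
$$\text{column }j:\quad2\sqrt{1-\zeta_j}\,R_\theta x.$$
Its contribution to $Q_{i,\theta}$ is $\zeta_j^2$.

*Type B.* The entry $h_l$ has a unique global maximum, at $0$, with $h_l(0)=1$ and $h_l''(0)<0$. Moreover, $T+1<h_j<T+2$ everywhere and $h_j'(0)=0$. Take $y=\mathbf 1$.

Since $\sigma(\hat h_j)=T+2$, the margin is at most $T$ exactly where $\hat h_l>1$. The same computation and normalization give
$$\text{column }l:\ -2\sqrt{1+\zeta_l}\,R_\theta x,\qquad\text{column }j:\ 2\gamma\sqrt{1+\zeta_l}\,R_\theta x,$$
where $\gamma=g'(h_j(0))/g'(1)$. The contribution to $Q_{i,\theta}$ is
$$\zeta_l^2-\gamma\zeta_l\zeta_j\ \ge\ \tfrac12\zeta_l^2-\tfrac12\gamma^2\zeta_j^2.\tag{6.2}$$

*Type C.* Put $g_0=g'(0+)$ and $g_1=g'(T+1)$. Let
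$$h_j=T+1+\frac a{g_1}(\sin s+1-\cos s),\qquad h_l=\frac a{g_0}(\sin s-1+\cos s),$$
with $a>0$ so small that $T<h_j<T+2$ and $h_l<1$. Let $y$ equal $a/g_0$ on the rivals and $0$ on the own neurons.

The margin is at most $T$ exactly where $\hat h_j\le T+1$ and $\hat h_l>0$. The sets $\{h_j\le T+1\}=[-\frac\pi2,0]$ and $\{h_l\ge0\}=[0,\frac\pi2]$ meet only at $0$. By (6.1), up to $o(\tau)$ in the endpoints, the relevant set is
$$-\tau(1+g_0\zeta_l/a)<s\le-\tau g_1\zeta_j/a.$$
With $\lambda=a/\tau$ and $L=a+g_0\zeta_l-g_1\zeta_j$, the limit is
$$\text{column }j:\ g_1L\,R_\theta x,\qquad\text{column }l:\ -g_0L\,R_\theta x.$$
Its contribution to $Q_{i,\theta}$ is $(g_0\zeta_l-g_1\zeta_j)^2$.

All three limits are uniform. All these points are regular, which implies the regularity claim in (S1) for small $\tau$. Each limit satisfies (S2), because $U'(\theta)^\top R_\theta x=h'(0)$. Indeed, the relevant entries of $h'(0)$ vanish in types A and B, and $g_1h_j'(0)=g_0h_l'(0)$ in type C.

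It remains to choose the points so that (S3) holds. The type A points for $j$ form a nonempty open subset of the affine hyperplane $h_j^x(0)=T$ in the space $\{x:(h_j^x)'(0)=0\}$. So finitely many of them span that space. In the same way, finitely many type B points for $(j,l)$ span $\{x:(h_j^x)'(0)=(h_l^x)'(0)=0\}$. Take such families for all $j$ and $l$, and take one type C point for each pair.

A type B point for $(j,l)$ is a linear combination of the type A points for $j$. Its $\zeta_j$ is the same combination of theirs. Multiply all type A weights by a large constant, so that they absorb the negative terms in (6.2). Let $\rho_{i,\tau}$ and $S_i$ be the resulting sums. Then $Q_{i,\theta}$ is at least a positive multiple of
$$\sum_{\rm A}\zeta_j^2+\sum_{\rm B}\zeta_l^2+\sum_{\rm C}(g_0\zeta_l-g_1\zeta_j)^2.$$

Suppose this sum vanishes. Regard each $\zeta_j$ as a linear functional of $x\in\mathcal V_i$, and put $d_j(x)=(h^x_j)'(0)$.

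- Type A gives $\zeta_j=\alpha_jd_j$ for each own $j$.
- Type B gives $\zeta_l\in\operatorname{span}(d_l,d_j)$ for each rival $l$ and *every* own $j$. For distinct own $j,j'$, the functionals $d_l,d_j,d_{j'}$ are independent by (L2). Hence $\zeta_l=\alpha_ld_l$.
- Type C gives $\alpha_l=\alpha_j$ for every pair.

Thus, for a single $\alpha$, we have $(\Xi-\alpha U'(\theta))^\top R_\theta x=0$ for all $x\in\mathcal V_i$. This proves (S3). $\square$

These forces will confine the weights near the torus $\Gamma$, but they leave the phases $\boldsymbol\theta=(\theta_1,\theta_2)$ free. To lock the phases together, we choose a speed $\lambda:\mathbb S\to(0,\infty)$ and set
$$D(\boldsymbol\theta)=\lambda(\theta_1)A_1'(\theta_1)+\lambda(\theta_2)A_2'(\theta_2),\qquad\mathbf z=H^{-1}\begin{pmatrix}\langle\partial_1\Gamma,D\rangle\\\langle\partial_2\Gamma,D\rangle\end{pmatrix}.$$
Thus $\mathbf z$ is the tangential part of $D$, written in the coordinates $\boldsymbol\theta$.

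**Lemma 6.1.** *There are smooth positive functions $\lambda$ and $\Phi$ on $\mathbb S$ such that $\Psi(\boldsymbol\theta)=\Phi(\theta_2)(\theta_1-\theta_2)$, defined near the diagonal, satisfies*
$$\nabla\Psi\cdot\mathbf z=-\lambda(\theta_2)\Psi+O(\Psi^2).$$

*Proof.* By (4.1), $\langle\partial_i\Gamma,D\rangle=\lambda(\theta_i)f_i(\theta_i)$, where $f_i=\langle U',A_i'\rangle$. On the diagonal, $D=\lambda U'=\lambda(\partial_1\Gamma+\partial_2\Gamma)$. So there $f_i=H_{i1}+H_{i2}$ and $\mathbf z=\lambda\,(1,1)^\top$.

Expand $z_1-z_2$ at $(\theta+\psi,\theta)$ in $\psi$. The coefficient of $\lambda'(\theta)\psi$ is
$$(1,-1)\,H^{-1}\begin{pmatrix}f_1\\0\end{pmatrix}=\frac{f_1(H_{22}+H_{12})}{\det H}=\kappa(\theta).$$
All other first-order terms are proportional to $\lambda(\theta)$. Therefore
$$z_1-z_2=\lambda\big(\kappa_0+\kappa\,(\log\lambda)'\big)\psi+O(\psi^2),$$
where the smooth function $\kappa_0$ does not depend on $\lambda$.

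Define the periodic function $\lambda$ by $(\log\lambda)'=\Lambda(\kappa-\overline\kappa)$. The mean of $\kappa_0+\kappa(\log\lambda)'$ is then $\overline{\kappa_0}+\Lambda\,\overline{(\kappa-\overline\kappa)^2}$. By (L3), some real $\Lambda$ makes this mean equal to $-1$. Hence
$$(\log\Phi)'=-1-\kappa_0-\kappa(\log\lambda)'$$
has a periodic solution. The claim follows from $\nabla\Psi\cdot\mathbf z=\Phi'z_2\psi+\Phi(z_1-z_2)$. $\square$

## 7. Proof of Main Results

*Proof of Theorem 3.1.* Fix $\lambda$ and $\Psi$ from Lemma 6.1.

**The model field.** By (L1) and compactness, there is $\omega>0$ such that
$$B_i(\theta)=\lambda(\theta)A_i'(\theta)-\omega S_i(\theta,0)$$
satisfies the hypothesis of Proposition 2 for $i=1,2$. For $\Xi$ normal to the torus at $\Gamma(\boldsymbol\theta)$, define
$$G_0(\boldsymbol\theta,\Xi)=\sum_i\big[B_i(\theta_i)+\omega S_i(\theta_i,\Xi)\big]=D(\boldsymbol\theta)+\omega\sum_i\big[S_i(\theta_i,\Xi)-S_i(\theta_i,0)\big].$$
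By (S2) and (4.1), each $S_i(\theta_i,\cdot)$ is normal to the torus. So the tangential part of $G_0$ is exactly $\mathbf z$.

Suppose $Q_{1,\theta_1}(\Xi)+Q_{2,\theta_2}(\Xi)=0$. By (S3) and (4.1), for some $\alpha_1,\alpha_2$ the columns of $\Xi-\alpha_1\partial_1\Gamma-\alpha_2\partial_2\Gamma$ are orthogonal to both subspaces. They therefore vanish, and $\Xi$ is tangent. By compactness, the sum of the two forms is uniformly positive definite on the normal spaces. Also, $D$ is tangent along the diagonal. Hence there are $c_1,C>0$ with
$$\langle\Xi,G_0\rangle\le-c_1|\Xi|^2+C|\Xi|^3+C|\Psi|\,|\Xi|.\tag{7.1}$$

The $\mathcal V_i$-component of the $j$-th column of $G_0$ is $\lambda(\theta_i)a_{j,i}'(\theta_i)+O(|\Xi|)$, and $a_{j,i}'$ never vanishes by (L1).

Choose first $r\le r_0$ and then $\psi_0$ sufficiently small. By (7.1) and Lemma 6.1, there is $c_2>0$ such that the following hold on $\{|\Xi|\le r,\ |\Psi|\le\psi_0\}$:

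- (a) $\langle\Xi,G_0\rangle\le-c_2$ wherever $|\Xi|\ge r/2$;
- (b) $\Psi\,\nabla\Psi\cdot\mathbf z\le-c_2$ wherever $|\Psi|\ge\psi_0/2$;
- (c) both components of every column of $G_0$ have norm at least $c_2$.

**The trapping region.** For small $\tau$, let
$$\mathcal N=\big\{\Gamma(\boldsymbol\theta)+\tau\Xi:\ \Xi\text{ normal at }\Gamma(\boldsymbol\theta),\ |\Xi|\le r,\ |\Psi(\boldsymbol\theta)|\le\psi_0\big\}.$$
By the tubular neighborhood theorem, $\mathcal N$ is compact with nonempty interior, and $(\boldsymbol\theta,\Xi)$ is a smooth function of $W$ near it.

Any two entries of a vector in $\mathcal P$ can be prescribed freely. So (L2) gives property 4 along the loop. That property is open, and $\mathcal N$ lies within $O(\psi_0+\tau)$ of the loop. We take $\psi_0$ and $\tau$ small enough that it holds on $\mathcal N$.

We claim that there is $\delta>0$ with the following property. For every small $\tau$ there is $\eta_1>0$ such that every field $G$ with $|G-G_0|\le\delta$ on $\mathcal N$ satisfies
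$$W+\eta G(W)\in\mathcal N\qquad(W\in\mathcal N,\ 0<\eta\le\eta_1).\tag{7.2}$$

Indeed, $\mathcal N$ is defined by $L_1\le1$ and $L_2\le1$, where $L_1=|\Xi|^2/r^2$ and $L_2=\Psi^2/\psi_0^2$. Since $\tau|\Xi|$ is the distance to the torus, $\nabla L_1=2\Xi/(\tau r^2)$. The nearest-point map $W\mapsto\boldsymbol\theta$ is smooth on a fixed tube, so its derivative along $G$ is $\mathbf z+O(\delta+\tau)$.

By (a) and (b), for small $\delta$ and $\tau$, the derivative of $L_n$ along $G$ is bounded above by a negative constant on $\mathcal N\cap\{L_n\ge1/4\}$, for $n=1,2$. The fields $G$ are uniformly bounded. By Taylor's formula, a sufficiently short step decreases $L_n$ where $L_n\ge1/4$, and it cannot raise $L_n$ from below $1/4$ to above $1$. This proves (7.2). We shrink $\delta$ so that (c) also holds for $G$, with $c_2/2$ in place of $c_2$.

**Orbit measures.** By Proposition 2, choose orbit measures $\mu_i$ with
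$$\sup_\theta|F_i(\mu_i;U(\theta))-B_i(\theta)|\le\delta/8.$$
These measures do not depend on $\tau$. By (4.1), $F_i$ takes the same value at $\Gamma(\boldsymbol\theta)+\tau\Xi$ as at $U(\theta_i)+\tau\Xi$. So Lemma 5.1, compactness and (S1) show that, for small $\tau$,
$$\Big|\sum_iF_i(\mu_i+\omega\rho_{i,\tau};W)-G_0\Big|\le\delta/2\quad\text{on }\mathcal N,\tag{7.3}$$
and every $W\in\mathcal N$ is regular for both measures.

By (L2), there is also $x_i^*\in\mathcal V_i$ whose pre-activations along the loop are constantly $-1$ on the own neurons and $+1$ on the rivals. For small $\tau$, these signs persist for all $W\in\mathcal N$ and all inputs in a closed ball $\mathcal B_i\subset\mathcal V_i$ around $x_i^*$. In particular, $0\notin\mathcal B_i$, and every positive multiple of a point of $\mathcal B_i$ is strictly misclassified. We now fix $\tau$, and with it $\mathcal N$ and $\eta_1$.

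**Densities.** The measure $\mu_i+\omega\rho_{i,\tau}$ has compact support that avoids $0$. Convolve it with a smooth probability density on a small ball of $\mathcal V_i$ centered at $0$. The result $\tilde\mu_i$ has a bounded density, and its support is compact and avoids $0$. By Lemma 5.1 and compactness of $\mathcal N$, a small enough ball gives (7.3) for the $\tilde\mu_i$, with $3\delta/4$ on the right.

Let $m_i$ be the total mass of $\tilde\mu_i$. Choose $\gamma>0$ with $\gamma m_i\le\varepsilon/2$ for both $i$ and with $\gamma v\eta_0/2\le\eta_1$. Choose $M$ so that the supports of the $\tilde\mu_i$ and the balls $\mathcal B_i$ lie in $\{|x|<M\}$. For $0<\xi\le\varepsilon/2$, choose $m>0$ so that these supports and the balls $\xi\mathcal B_i$ lie in $\{|x|>m\}$. Define
$$\mathcal D_i=\gamma\tilde\mu_i+\xi\operatorname{Unif}\{x\in\mathcal V_i:m<|x|<M\}+(1-\gamma m_i-\xi)\operatorname{Unif}(\xi\mathcal B_i).$$
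These laws satisfy (1)–(3). The last term has mass at least $1-\varepsilon$, which gives property 3.

Since $g'$ is bounded, the last two terms contribute $O(\xi)$ to $F_i$, uniformly in $W$. For small $\xi$, the field
$$G=\gamma^{-1}\sum_iF_i(\mathcal D_i;\cdot)$$
is therefore within $\delta$ of $G_0$ on $\mathcal N$. We have $-\tilde\nabla l=(\gamma v/2)G$, so (7.2) gives property 1. Finally, $-\tilde\nabla_{w_j}l_i$ is $\gamma v$ times the $\mathcal V_i$-component of the $j$-th column of $G$. This gives property 2 with $c_0=\gamma vc_2/2$. $\square$

*Proof of Corollary 3.2.* For orthogonal subspaces, (P) is the first assertion of [9, Theorem 3.1]. For non-orthogonal subspaces, apply Theorem 3.1 above with $\eta_0$ equal to the given learning rate. Properties 1, 2 and 4 contradict (P). $\square$

**Remark 2.** On $\mathcal N$, the derivative of $\theta_2$ along $G$ is $\lambda(\theta_2)+O(\psi_0+\delta+\tau)$. Take these parameters and $\eta_1$ small. At a constant learning rate, every step then advances the phase by at least a fixed positive amount, so the iterates travel around the loop infinitely often.

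**Remark 3.** The error $1-\varepsilon$ comes from inputs of small norm. They count fully in the classification error and contribute little to the coarse gradient. The theorem of [9] allows such inputs, since it places no restriction on $M/m$. Properties 1, 2 and 4 do not depend on their being misclassified.

## 8. Summary

We proved that orthogonality is necessary in the convergence theorem of Long, Yin and Xin. On any two independent, non-orthogonal subspaces of dimension at least 30, there are admissible data for which coarse gradient descent circulates forever in a bounded region while misclassifying almost all inputs. A convergence theorem for acute angles in these dimensions must therefore place further restrictions on the data or on the initialization.

The result is a worst-case statement. The data depend on the subspaces, the network and the STE, and the trapping region may have very small probability under a random initialization. It does not rule out high-probability guarantees for wide networks on fixed data, and it is consistent with the two-dimensional experiments in [9]. The number 30 is the dimension of $\mathcal T$, and we do not know the smallest dimension in which cycling occurs.
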